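# Active clustering: a short proof of the guarantee for ACB

Claude

*Autonomous unpublished manuscript*

## Abstract

The ACB algorithm of Thuot recovers a hidden partition of the arms of a Gaussian bandit with $d$-dimensional feedback. The main theorem of [Thu] states that it is $\delta$-PAC and gives the order of its budget. We give a short, self-contained proof of this theorem, with the numerical constants of the original analysis. The proof rests on one observation: every statistic that the algorithm uses is an inner product of two independent Gaussian vectors with the same mean, or a conditional expectation of such a product. A single Gaussian integral therefore controls all its decisions, and replaces the four concentration inequalities of the original argument.

**Keywords:** active clustering, stochastic bandit, pure exploration, Gaussian model, decoupling

## 1 Introduction

### 1.1 Why does ACB succeed?

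In active clustering, a learner sorts $n$ items into $K$ groups from noisy measurements, and decides which item to measure next. The ACB algorithm of [Thu] finds one item in each group, measures these representatives accurately, and then assigns every item to the nearest representative. It thus answers two kinds of questions. Do two given items have the same mean? Which of two estimated centers belongs to a given item?

In [Thu], the two questions are analysed separately. Each statistic is expanded into linear and quadratic noise terms, and every term receives its own deviation bound.

**One statistic for both questions.** We factor the statistics instead, using
$$\|y\|^2-\|z\|^2=\langle y-z,\,y+z\rangle .$$
The nearest-center statistic is already a difference of two squared norms. The statistic for equality of means is a squared norm minus a bias correction, and this correction is the mean squared norm of an auxiliary noise vector. In both cases the two factors are independent and have the same mean. One elementary lemma on such products then proves the theorem.

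### 1.2 Organization

Section 2 describes the model and earlier work. The algorithm and the theorem are stated in Subsection 3.1. In Subsection 3.2 we deduce the theorem from one lemma. We comment on the argument in Subsection 3.3 and prove the lemma in Subsection 3.4. The Appendix, which the proof does not use, collects the notation and discusses a misprint in [Thu].

## 2 The active clustering problem

### 2.1 Setting and notation

**Definition 1 (Gaussian environment with a hidden partition).**
The set of arms $[n]=\{1,\dots,n\}$ has an unknown partition $G^*=\{G_1^*,\dots,G_K^*\}$ into $K\geqslant2$ nonempty groups. The groups have distinct unknown centers $\mu(1),\dots,\mu(K)\in\mathbb R^d$, and an arm $a\in G_k^*$ has mean $\mu_a=\mu(k)$. Given the past, a sample of arm $a$ has law $\mathcal N(\mu_a,\sigma^2I_d)$.

We write
$$\Delta=\min_{k\ne k'}\|\mu(k)-\mu(k')\|,\qquad m=\min_k|G_k^*|,\qquad \rho=\frac{\sigma^2}{\Delta^2}.$$
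The notation $A\asymp B$ means that $A/B$ lies between two positive universal constants.

**Definition 2 ($\delta$-PAC algorithm).**
Let $\delta\in(0,1)$. An algorithm is $\delta$-PAC if, in every environment, it stops almost surely and returns $G^*$, up to the order of the groups, with probability at least $1-\delta$. Its budget $T$ is the number of samples it draws.

### 2.2 Related work

**Clustering with bandit feedback.** The problem is due to Yang, Zhong and Tan [YZT22], who study the limit $\delta\to0$. See [CRB26] for recent work in that regime. The algorithm and the theorem considered here are those of Thuot [Thu, Theorem 3], whose proof is the only one we know. We keep its outer structure, a union bound over the comparisons made by the algorithm.

Thuot, Carpentier, Giraud and Verzelen [TCGV24] later gave the name ACB to a more elaborate procedure, based on sequential elimination. It handles sub-Gaussian noise and matches their lower bound in most regimes. It estimates squared distances by inner products computed from two independent batches of samples, an idea close to the one used below. Here, however, the inner products appear only in the analysis. The kernel method of [TVGV26] samples all arms equally and has a different budget.

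**Gaussian inner products.** Our tools are classical. The moment generating function of a product of normal variables goes back to Craig [Cra36]. Reducing the plug-in discriminant to independent Gaussian vectors is an old device of discriminant analysis, see John [Joh61] and Moran [Mor75]. A one-dimensional version of the factorization also appears in [BR26]. Comparing a centered square with a product through Jensen's inequality is Gaussian decoupling, as in Arcones and Giné [AG93]. Integrating one factor at a time is a standard step in proofs of the Hanson–Wright inequality [RV13]. Our contribution is to reduce the whole analysis of ACB to one such computation.

## 3 The ACB algorithm

### 3.1 Main result

Set
$$M=\left\lceil \frac{3n}{m}\log\frac{3K}{\delta}\right\rceil\wedge n,\qquad l=\log\frac{3M^2}{\delta},\qquad L=\log\frac{12nK}{\delta},$$
and
$$N_0=16\rho\left(16l+\sqrt{dl}\right),\qquad I_0=32\rho\left(4L\vee\sqrt{\frac{KdL}{2n}}\right),\qquad J_0=\frac nK I_0. \tag{1}$$
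Let $N,I,J$ be $N_0,I_0,J_0$ rounded up to integers.

**Algorithm 1 (ACB, [Thu]).** Every empirical mean is computed from fresh samples.

1. *Representatives.* If $M<n$, draw candidates $b_1,\dots,b_M$ independently and uniformly from $[n]$. If $M=n$, take every arm once. Compute the mean $\bar\mu_j$ of $N$ samples of each $b_j$. For $j=1,\dots,M$, keep $b_j$ unless some previously kept $b_i$ satisfies
$$\|\bar\mu_i-\bar\mu_j\|^2-\frac{2\sigma^2d}{N}\leqslant\frac{\Delta^2}{2}. \tag{2}$$
2. *Centers.* Sample each of the $K$ kept arms $J$ times, and call the means $\hat\mu(1),\dots,\hat\mu(K)$.
3. *Classification.* For each arm $a$, compute the mean $\hat\mu_a$ of $I$ samples. Put $a$ in a group $\hat G_k$ for which $\|\hat\mu_a-\hat\mu(k)\|$ is minimal.

If step 1 does not keep exactly $K$ arms, a case left unspecified in [Thu], step 2 uses $K$ arbitrary arms. The analysis counts this case as a failure.

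**Theorem 1 ([Thu, Theorem 3]).**
*Let $\delta\in(0,1)$, and suppose that $K$, $\Delta$, $\sigma$ and $m$ are known. Then ACB is $\delta$-PAC. Its budget before rounding, $T^{ACB}=MN_0+KJ_0+nI_0$, satisfies*
$$T^{ACB}\asymp\frac{\sigma^2}{\Delta^2}\left(n\log\frac n\delta+\left(\frac nm\log\frac K\delta\wedge n\right)\sqrt{d\log\frac{n}{m\delta}}+\sqrt{dKn\log\frac n\delta}\right).$$
*With integer sample sizes, $T^{ACB}\leqslant T\leqslant T^{ACB}+3n$.*

**Remark.** The parameters above are those for which [Thu] proves the theorem: see the proof of Lemma 3 there for $I$ and $J$, and Corollary 1 there for the cap $M\leqslant n$ and the exact budget. The pseudo-code and the statement of that lemma misprint $I$ and $J$. Appendix A.2 shows that the theorem fails for the misprinted values. Rounding is ignored in [Thu]. A term of order $n$ is unavoidable once it is counted, since every arm is sampled.

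### 3.2 Proof of Theorem 1

To bound the probability of error, we need only the following immediate consequences of (1):
$$N\geqslant128\rho l,\qquad N^2\geqslant256\rho^2dl, \tag{3}$$
$$J\geqslant I\geqslant128\rho L,\qquad IJ\geqslant192\rho^2dL. \tag{4}$$
Every comparison is handled by the next lemma, proved in Subsection 3.4.

**Lemma 1.**
*Let $U\sim\mathcal N(v,sI_d)$ and $V\sim\mathcal N(v,tI_d)$ be independent, and let $x>0$ satisfy*
$$16(s+t)x\leqslant\Delta^2,\qquad 16\,s\,t\,d\,x\leqslant\Delta^4. \tag{5}$$
*Let $D$ be $\langle U,V\rangle$ or a conditional expectation of $\langle U,V\rangle$. Then*
$$\mathbb P\left(D>\Delta^2/2\right)\leqslant e^{-x}\ \text{ if } v=0,\qquad\quad \mathbb P\left(D\leqslant\Delta^2/2\right)\leqslant e^{-x}\ \text{ if }\|v\|\geqslant\Delta .$$

**First step: the representatives**

If $M=n$, every group contains a candidate. Otherwise, the probability that some group contains none is at most
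$$K(1-m/n)^M\leqslant Ke^{-Mm/n}\leqslant K\left(\frac{\delta}{3K}\right)^3\leqslant\frac{\delta}{27}.$$

Condition on the candidates and fix $i<j$. Let $W=\bar\mu_i-\bar\mu_j$, and let $W'\sim\mathcal N(0,\frac{2\sigma^2}{N}I_d)$ be an independent auxiliary vector. Since $W$ and $W'$ have the same covariance, the jointly Gaussian vectors $U=W-W'$ and $V=W+W'$ are uncorrelated, hence independent. Both have mean $v=\mu_{b_i}-\mu_{b_j}$, and $s=t=4\sigma^2/N$. Moreover,
$$\mathbb E\big[\langle U,V\rangle\mid W\big]=\|W\|^2-\frac{2\sigma^2d}{N}$$
is the left side of (2). For $x=l$, condition (5) is exactly (3), so Lemma 1 applies.

Outside an event of probability at most $\binom M2e^{-l}\leqslant\delta/6$, inequality (2) therefore holds precisely for the pairs of candidates lying in the same group. If no group was missed, the algorithm then keeps the first candidate of each group and no other.

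**Second step: the centers**

Condition on an outcome of the first step in which exactly one arm of each group is kept. After relabelling the groups, the vectors $\hat\mu(k)\sim\mathcal N(\mu(k),\frac{\sigma^2}{J}I_d)$ and $\hat\mu_a\sim\mathcal N(\mu_a,\frac{\sigma^2}{I}I_d)$ are all independent, because they use fresh samples.

**Third step: the classification**

Fix $a\in G_k^*$ and $k'\ne k$. We have
$$\|\hat\mu_a-\hat\mu(k')\|^2-\|\hat\mu_a-\hat\mu(k)\|^2=\big\langle\underbrace{\hat\mu(k')-\hat\mu(k)}_{U},\ \underbrace{\hat\mu(k')+\hat\mu(k)-2\hat\mu_a}_{V}\big\rangle. \tag{6}$$
Again $U$ and $V$ are independent, since $\hat\mu(k)$ and $\hat\mu(k')$ have the same covariance. Both have mean $v=\mu(k')-\mu(k)$, with $\|v\|\geqslant\Delta$. Here $s=2\sigma^2/J$ and $t=2\sigma^2/J+4\sigma^2/I$. As $J\geqslant I$,
$$s+t\leqslant\frac{8\sigma^2}{I},\qquad st\leqslant\frac{12\sigma^4}{IJ},$$
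so (4) gives (5) with $x=L$. By Lemma 1, the quantity (6) is positive with probability at least $1-e^{-L}$. Outside an event of probability at most $nKe^{-L}=\delta/12$, every arm is thus strictly closest to the estimated center of its own group.

Altogether, the probability of error is at most $\delta/27+\delta/6+\delta/12<\delta$. The budget $T=MN+KJ+nI$ is deterministic and finite, so ACB is $\delta$-PAC.

**The budget**

Rounding adds at most $M+K+n\leqslant3n$ samples. By (1),
$$T^{ACB}=16\rho M\left(16l+\sqrt{dl}\right)+64\rho\left(4nL\vee\sqrt{dKnL/2}\right).$$
Since $M\leqslant n$, we have $Ml\leqslant 2nL$, and hence
$$T^{ACB}\asymp\rho\left(nL+M\sqrt{dl}+\sqrt{dKnL}\right).$$
From $2\leqslant K\leqslant n/m$ we get $L\asymp\log\frac n\delta$ and $M\asymp\left(\frac nm\log\frac K\delta\right)\wedge n$. Finally, put $r=\frac{n}{m\delta}\geqslant2$. Then $n/m\leqslant M\leqslant 3r\log(3r)+1\leqslant10r^2$. It follows that $r\leqslant3M^2/\delta\leqslant300r^5$, so $l\asymp\log r$. This gives the stated order. ■

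### 3.3 Comments on the proof

**Comparison with the original argument.** The proof in [Thu] imports the binomial Chernoff bound, the Gaussian tail bound, the Laurent–Massart inequalities [LM00] and the Hanson–Wright inequality [RV13]. It expands the two statistics into three and five terms, controls seven kinds of deviation events, and recombines the bounds. The present proof imports no concentration result and applies one lemma twice. The threshold $\Delta^2/2$ and the hypothesis (5) are the same in both applications.

**What the proof also gives.** The probability of error is in fact below $\delta/3$. This holds for all integers $N,I,J$ satisfying (3) and (4). It also holds when $\Delta$ and $m$ are only lower bounds on the gap and the group sizes, or when the candidates are drawn at random without the cap $M\leqslant n$.

The proof also explains the last term of the budget. In (4), the dimension constrains only the product $IJ$. For a given product, the cost $nI+KJ$ is smallest when $nI=KJ$, and this produces the term $\rho\sqrt{dKnL}$.

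### 3.4 Proof of Lemma 1

Take $\lambda=4x/\Delta^2$ if $v=0$, and $\lambda=-4x/\Delta^2$ if $\|v\|\geqslant\Delta$. Put $q=\lambda^2st$. By (5), we have $|\lambda|(s+t)\leqslant1/4$ and $dq\leqslant x$. The first inequality implies $q\leqslant1/2$.

For $\varepsilon\sim\mathcal N(0,I_d)$ and $w\in\mathbb R^d$, completing the square gives
$$\mathbb E\,e^{\langle w,\varepsilon\rangle+q\|\varepsilon\|^2/2}=(1-q)^{-d/2}\exp\left(\frac{\|w\|^2}{2(1-q)}\right).$$
We apply Jensen's inequality, integrate over $V$, and then write $U=v+\sqrt s\,\varepsilon$:
$$\begin{aligned}
\mathbb E\,e^{\lambda D}\leqslant\mathbb E\,e^{\lambda\langle U,V\rangle}
&=\mathbb E\,e^{\lambda\langle U,v\rangle+\lambda^2t\|U\|^2/2}\\
&=e^{(\lambda+\lambda^2t/2)\|v\|^2}\;\mathbb E\,e^{\lambda(1+\lambda t)\sqrt s\,\langle v,\varepsilon\rangle+q\|\varepsilon\|^2/2}\\
&=(1-q)^{-d/2}\exp\left(\frac{\lambda+\lambda^2(s+t)/2}{1-q}\,\|v\|^2\right).
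\end{aligned}$$
The last line uses $\lambda^2s(1+\lambda t)^2/2=\lambda^2s/2+q(\lambda+\lambda^2t/2)$. Since $-\log(1-q)\leqslant q/(1-q)$ and $dq\leqslant x$,
$$\log\mathbb E\,e^{\lambda D}\leqslant\frac1{1-q}\left[\frac x2+\lambda\|v\|^2\left(1+\frac{\lambda(s+t)}2\right)\right]. \tag{7}$$

*First case: $v=0$.* The right side of (7) is at most $x$. By Markov's inequality,
$$\mathbb P(D>\Delta^2/2)=\mathbb P(\lambda D>2x)\leqslant e^{x-2x}=e^{-x}.$$

*Second case: $\|v\|\geqslant\Delta$.* The bracket in (7) is at most $\frac x2-4x\cdot\frac78=-3x$, and dividing by $1-q$ can only lower it. By Markov's inequality,
$$\mathbb P(D\leqslant\Delta^2/2)=\mathbb P(\lambda D\geqslant-2x)\leqslant e^{-3x+2x}=e^{-x}.\qquad ■$$

## 4 Conclusion

The two kinds of decisions made by ACB reduce to one statement about the inner product of two independent Gaussian vectors with a common mean. This gives the main theorem of [Thu], for all values of the parameters, from one Gaussian integral and a union bound. The independence of the two factors relies on the Gaussian model, which is the setting of that theorem. We make no claim here about sub-Gaussian noise or about the adaptive variant ACB+.

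## A Appendix

### A.1 Notation

- $n$, $K$, $d$: number of arms, number of groups, dimension.
- $\Delta$, $m$: smallest distance between centers, smallest group size.
- $\sigma^2$, $\rho$: noise variance per coordinate, and the ratio $\sigma^2/\Delta^2$.
- $M$: number of candidates.
- $N$, $J$, $I$: number of samples per empirical mean in steps 1, 2 and 3.
- $l$, $L$: logarithmic confidence levels in steps 1 and 3.

### A.2 The misprinted sample sizes

The pseudo-code of [Thu] displays
$$I'=16\rho\left(8L\vee\tfrac Kn\sqrt{dL}\right),\qquad J'=16\rho\left(8L\tfrac nK\vee\sqrt{dL}\right),$$
whereas the analysis there uses (1). We check that neither claim of the theorem holds for $I',J'$, rounded or not. Take $K=2$, $n$ even, $m=n/2$, $\sigma=\Delta=1$ and $\delta=1/4$. Let $d\to\infty$, and then $n\to\infty$.

*Budget.* The budget divided by $\sqrt d$ tends to $16M\sqrt l+64\sqrt L=O(\sqrt{\log n})$. The theorem asserts the order $\sqrt{n\log n}$.

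*Probability of error.* The first step is unchanged and succeeds with probability at least $3/4$. Condition on its success and consider two arms of $G_1^*$. Given the estimated centers, their statistics (6) are independent with law $\mathcal N(A,B^2)$, where
$$A=\big\langle\hat\mu(2)-\hat\mu(1),\ \hat\mu(2)+\hat\mu(1)-2\mu(1)\big\rangle,\qquad B^2=\frac{4}{I'}\|\hat\mu(2)-\hat\mu(1)\|^2 .$$
We have $\mathbb EA^2=1+4/J'+4d/J'^2\leqslant2$. As $d\to\infty$, the law of large numbers shows that $B^2$ tends in probability to $\lim 8d/(I'J')=n/(64L)$, which tends to infinity with $n$. Hence $A/B\to0$ in probability in the iterated limit, and the two arms are separated with probability tending to $1/2$. The probability of error is asymptotically at least $3/8>\delta$.
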